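# Square-Root Regret with Costly Features, Polynomial in the Number of Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that pays for every feature it observes must learn both what to observe and how to act. Existing regret bounds for this problem are exponential in the number of features. Under a parametric model, buying all features for a while and then committing removes the exponential factor, but gives regret of order $T^{2/3}$. We show that neither loss is necessary. Suppose that the log-likelihood of a fully observed round is concave in a $d$-dimensional parameter, as it is for Bayesian networks and Markov random fields with linear or logistic rewards. For a bounded number of actions and bounded total cost, we obtain regret $\tilde O(d\sqrt{(\Upsilon_T+1)T})$ against the best adaptive observation policy of each round, where the number of changes $\Upsilon_T$ is unknown. This rate is optimal up to logarithms and requires no condition on the Fisher information. The proof rests on one fact: on a convex set of parameters with squared Hellinger diameter $\varepsilon$, the gain of every policy is affine up to an error $O(\varepsilon\log d)$. The same fact yields square-root regret with polynomial coefficients in every tabular partially observable Markov decision process whose state can be bought. We also show that order $\sqrt T$ knowingly suboptimal observations are necessary, and that order $T^{2/3}$ can be unavoidable when some variables are not for sale.

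## I. Introduction

Many decisions are preceded by a choice of what to find out. A physician orders tests before prescribing a treatment, and an advertiser buys data about a user before choosing an advertisement. Each piece of information has a price, and its value depends on what else has been bought. The number of ways to gather information is therefore enormous, even when the environment has few unknown parameters.

The environment also changes. Populations shift, treatments lose their effect, and prices move. The agent must then learn again, so the cost of learning is paid many times.

Atan and van der Schaar [2] modeled the stationary problem as a contextual bandit with $D$ costly features and $A$ actions. Ghoorchian, Kortukov and Maghsudi [1] added random costs and $\Upsilon_T$ abrupt changes, and called the result the non-stationary costly contextual (NCC) bandit. For binary features and a window tuned to $\Upsilon_T$, their regret bound is
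$$\tilde O\big(\sqrt{A3^D}\,\Upsilon_T^{1/3}T^{2/3}+\sqrt{6^DT}\big).$$
Both papers close with the dependence on the number of features. Reference [2] asks for bounds that are polynomial in the number of observations, and [1] proposes to restrict the observations or the reward functions.

A parametric model does not by itself settle this question. Marginalizing over unobserved features makes the gain of a policy highly nonlinear in the parameter. Observing everything avoids the difficulty at a constant loss per round. However, $n$ such rounds determine the gains only to within $n^{-1/2}$, which suggests regret $n+T/\sqrt n\gtrsim T^{2/3}$.

In this paper, we prove that the trade-off is $n+T/n$ whenever the fully observed log-likelihood is concave. We use the fully observed rounds, which we call *audits*, only to find a region on which all gains are nearly affine. The error of this approximation is of order $1/n$. Ordinary rounds then do the remaining learning at the rate of a linear bandit. The resulting regret is polynomial in the number of parameters, optimal in $d$, $\Upsilon_T$ and $T$, and attained without knowing $\Upsilon_T$. We extend the result to hard observation budgets and to partially observable Markov decision processes (POMDPs), and we give a version that needs only $O(d)$ planning calls per round.

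### A. Related Works

The closest works are [1] and [2]. They make no structural assumption, and their bounds scale with the number of partial state vectors. The recent bound of [3] for budgeted feature acquisition is also exponential in the number of features. In online prediction with costly features, [4] proves exponential bounds for general losses, and polynomial ones for linear predictors with quadratic loss and free labels. Our benchmark may act on the observed features in an arbitrary way, and our feedback is of bandit type. Paid information often leads to regret of order $T^{2/3}$, for example with paid reward observations [5] and with paid noise reduction under unknown noise [6].

Reinforcement learning with costly state observations is studied in [7]. Reference [8] obtains square-root regret with action-triggered observations when an accurate estimate of a dynamics-dependent feature map is supplied. Reference [9] obtains square-root regret in POMDPs whose states are revealed after every episode, and [10] treats subclasses in which parts of the state can be queried. For multi-step revealing POMDPs, [11] shows that regret with polynomial coefficients must be of order $T^{2/3}$. Our result allows every tabular POMDP and needs the states in only order $\sqrt T$ episodes.

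Linearizing after a preliminary estimate goes back to one-step estimation in statistics. In bandits, it appears in [12] for low-rank models, and in [13] for smooth models under a curvature condition on the estimation loss. Their bounds depend polynomially on conditioning constants. In graphical models, the analogous constants can be exponentially large or infinite. Our linearization uses no derivatives and has no such constants. It combines a Hellinger inequality with the classical stability of approximately affine functions [14], [15].

Our other tools are known. They are optimistic maximum likelihood [16], the analysis of misspecified linear bandits [17], [18], and the MASTER reduction of Wei and Luo [19] for an unknown number of changes.

Section II formulates the problem, and Section III describes the strategy. Section IV states the upper and lower bounds. Section V gives applications, and Section VI concludes. The proofs are in the Appendix.

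## II. Problem Formulation

There are $A$ actions and $D$ features, each with finitely many states. At time $t$, the environment draws a state vector $\phi_t$ from a distribution $p_t$. Action $a$ gives a reward $r_t\in[0,1]$ with conditional mean $\bar r_t(a,\phi_t)$. Observing feature $i$ reveals $\phi_t[i]$ and its random cost $c_t[i]\ge0$, whose mean is $\bar c_t[i]$. The cost vector is independent of the state vector and the rewards, and $\sum_ic_t[i]\le C$ for a known $C>0$. Draws in different rounds are independent.

A *policy* $\pi$ observes a set $\mathcal I^\pi(\phi)$ of features and then takes an action $a^\pi(\phi)$, based on what it has seen. It may choose the set at once, as in [1], or one feature at a time. Let $\Pi$ be any class of such policies that contains, for each action $a$, the policy $\pi_a$ that observes everything and plays $a$. The expected gain of $\pi$ and the regret of the agent are
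$$\rho_t^\pi=\sum_\phi p_t(\phi)\Big[\bar r_t(a^\pi(\phi),\phi)-\sum_{i\in\mathcal I^\pi(\phi)}\bar c_t[i]\Big],\qquad \mathcal R_T=\sum_{t=1}^T\Big[\max_{\pi\in\Pi}\rho_t^\pi-\rho_t^{\pi_t}\Big].$$

The agent knows a family $(p_\theta,\bar r_\theta,\bar c_\theta)$ indexed by a compact convex set $\Theta\subseteq[0,1]^d$. The environment at time $t$ has an unknown parameter $\theta_t\in\Theta$. The sequence $(\theta_t)$ is fixed in advance and changes $\Upsilon_T$ times. In particular, the feature distribution may change too.

We summarize a round by a *record* $z=(\phi,y,j)$. The bit $y$ equals $1$ with probability $r_t$. Independently, the index $j$ equals $i\ge1$ with probability $c_t[i]/C$, and equals $0$ otherwise. Under $\pi$, the record has law
$$P_\theta^\pi(\phi,y,j)=p_\theta(\phi)\,\mathrm{Ber}\big(y;\bar r_\theta(a^\pi(\phi),\phi)\big)\,\kappa_\theta(j),\tag{1}$$
where $\kappa_\theta(i)=\bar c_\theta[i]/C$ and $\kappa_\theta(0)=1-\sum_{i\ge1}\kappa_\theta(i)$. The agent can form the record whenever it observes all features. With $g^\pi(z)=(y+C\mathbf 1\{j\notin\mathcal I^\pi(\phi)\})/(1+C)\in[0,1]$, the *normalized gain* is
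$$f_\theta(\pi)=\sum_zP_\theta^\pi(z)g^\pi(z).\tag{2}$$
Then $f_{\theta_t}(\pi)=(\rho_t^\pi+C)/(1+C)$. In every round, the agent sees its realized normalized gain $G_t\in[0,1]$, whose conditional mean is $f_{\theta_t}(\pi_t)$.

We make two assumptions, for every $\pi\in\Pi$.

**(A1) Concavity.** For each $z$, the map $\theta\mapsto\log P_\theta^\pi(z)\in[-\infty,0]$ is concave.

**(A2) Continuity.** There is a known $L\ge1$ such that, for all $\theta\in\Theta$ and $0<\eta\le1/L$,
$$\sum_z\sup\{P_{\theta'}^\pi(z):\theta'\in\Theta,\ \|\theta'-\theta\|_\infty\le\eta\}\le e^{L\eta}.$$

Assumption (A1) says that maximum likelihood from complete records is a convex problem. The likelihood of partial observations need not be log-concave. Assumption (A2) only controls a covering number. Throughout, $T\ge2$, and $\tilde O$ hides powers of $\log(dLT/\delta)$, where $\delta$ is the confidence parameter.

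**Table I. Summary of Notations.**

| Notation | Definition |
|---|---|
| $D$, $A$, $d$ | Numbers of features, actions and parameters |
| $C$ | Bound on the cost of observing all features |
| $\Upsilon_T$ | Number of change points |
| $P_\theta^\pi$ | Law of the record under policy $\pi$ |
| $f_\theta(\pi)$, $G_t$ | Expected and realized normalized gain |
| $n$ | Number of audits |

## III. Decision-Making Strategy

Our strategy, Audit-OPT, has two phases. Both use the threshold
$$\beta=d\log\lceil2LT^2\rceil+\log(e/\delta).$$

In each of the first $n$ rounds, the agent observes everything and plays a uniformly random action $a_t$. The pair $(a_t,z_t)$ has law $q_\theta(a,z)=P_\theta^{\pi_a}(z)/A$. With $\ell(\theta)=\sum_{t\le n}\log q_\theta(a_t,z_t)$, the agent forms
$$\mathcal K=\{\theta\in\Theta:\ell(\theta)\ge\max\nolimits_\Theta\ell-2\beta\}.\tag{3}$$
This set is convex by (A1). It is compact because (A2) makes the likelihood continuous.

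Afterwards, the agent learns from its gains alone. It draws $Y_t\sim\mathrm{Ber}(G_t)$, sets $\ell_t(\theta)=\sum_{n<s<t}\log\mathrm{Ber}(Y_s;f_\theta(\pi_s))$, and acts optimistically over
$$\mathcal K_t=\{\theta\in\mathcal K:\ell_t(\theta)\ge\max\nolimits_{\mathcal K}\ell_t-2\beta\}.\tag{4}$$

> **Algorithm 1: Audit-OPT**
>
> **Input:** run length $N\le T$, number of audits $1\le n\le N$.
> 1. For $t=1,\dots,n$, draw $a_t$ uniformly, play $\pi_{a_t}$, and form the record $z_t$.
> 2. Compute $\mathcal K$ by (3).
> 3. For $t=n+1,\dots,N$:
>    - Compute $\mathcal K_t$ by (4).
>    - Choose $(\tilde\theta_t,\pi_t)$ maximizing $f_\theta(\pi)$ over $\mathcal K_t\times\Pi$.
>    - Play $\pi_t$, observe $G_t$, and draw $Y_t$.

To see why a short first phase suffices, let $h^2(P,Q)=1-\sum_z\sqrt{P(z)Q(z)}$ be the squared Hellinger distance, and define
$$\operatorname{diam}(\mathcal K)=\max_{\pi\in\Pi}\ \sup_{\theta,\theta'\in\mathcal K}h^2(P_\theta^\pi,P_{\theta'}^\pi).$$
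The audits give $\operatorname{diam}(\mathcal K)\le\varepsilon=\tilde O(Ad/n)$. Gains may still vary by order $\sqrt\varepsilon$ over $\mathcal K$. However, both $P^\pi_{(\theta+\theta')/2}$ and $(P^\pi_\theta+P^\pi_{\theta'})/2$ dominate $\sqrt{P^\pi_\theta P^\pi_{\theta'}}$, whose mass is at least $1-\varepsilon$. The two laws therefore differ by at most $\varepsilon$ in total variation. Lemma 5 turns this into an affine approximation of every gain on all of $\mathcal K$.

In a changing environment, we run Algorithm 1 with doubling run lengths as the base algorithm of MASTER [19].

## IV. Theoretical Analysis

We begin with the stationary case.

**Theorem 1.** *Assume (A1), (A2) and $\Upsilon_T=0$. With probability at least $1-2\delta$, Audit-OPT with $N=T$ satisfies*
$$\mathcal R_T\le(1+C)\,\tilde O\Big(n+d\sqrt T+\frac{Ad^{3/2}T}{n}\Big).\tag{5}$$
*The choice $n=\min\{T,\lceil d^{3/4}\sqrt{AT}\rceil\}$ gives $\mathcal R_T\le(1+C)\,\tilde O\big((d+d^{3/4}\sqrt A)\sqrt T\big)$.*

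*Proof.* See Appendix C.1. ∎

The bound does not involve the number of policies, the number of partial state vectors, or the smallest probability in the model. For bounded $A$ and $C$, it has the order of the regret of a $d$-dimensional linear bandit.

**Theorem 2.** *Assume (A1) and (A2). There is an agent that does not know $\Upsilon_T$ and, with probability at least $1-1/T$, satisfies*
$$\mathcal R_T\le(1+C)\,\tilde O\Big(\big(d+d^{3/4}\sqrt A\big)\sqrt{(\Upsilon_T+1)T}\Big).\tag{6}$$

*Proof.* See Appendix C.2. ∎

Next, we allow decisions to influence later variables, and we allow audits to be partial. In a *controlled network*, the record $z=(z_1,\dots,z_m)$ is generated in order. Node $j$ has a finite set $\mathcal U_j$ of *rows*, and these sets are disjoint. Each row $u$ holds an unknown probability vector $\theta_u$ with $|u|$ entries. Under a policy $\pi$ from a finite class $\Pi$, the value $z_j$ is drawn from row $u_j=u_j^\pi(z_1,\dots,z_{j-1})\in\mathcal U_j$, where the function $u_j^\pi$ is known.

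Here $\Theta$ is a product of simplices and $d=\sum_u|u|$. The gain is given by (2), for known functions $g^\pi$ with values in $[0,1]$, and the agent sees $G_t$ as before. Assumption (A1) holds because $\log P_\theta^\pi(z)=\sum_j\log\theta_{u_j}(z_j)$. Assumption (A2) holds with $L=d$, because its left side is at most $\prod_j(1+\eta\max_{u\in\mathcal U_j}|u|)$.

The network is *$\lambda$-auditable*, for a known $\lambda\in(0,1]$, if for each $\pi$ the agent can draw a policy $\pi'\in\Pi$ and a set $J$ of nodes from a known distribution, with two properties:

- Playing $\pi'$ reveals $(u_j,z_j)$ for all $j\in J$.
- For all $\theta$, $j$ and $u\in\mathcal U_j$, this experiment has $\mathbb P_\theta[j\in J,\ u_j=u]\ge\lambda P_\theta^\pi[u_j=u]$.

**Theorem 3.** *In a $\lambda$-auditable controlled network, there is an agent that does not know $\Upsilon_T$ and, with probability at least $1-1/T$, has regret in normalized gain at most*
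$$\tilde O\Big(\big(d+d^{3/4}\lambda^{-1/2}\big)\sqrt{(\Upsilon_T+1)T}\Big).$$
*If $\Upsilon_T=0$, auditing only the first $n$ rounds gives $\tilde O\big(n+d\sqrt T+d^{3/2}T/(\lambda n)\big)$.*

*Proof.* See Appendix C.3. ∎

Algorithm 1 optimizes jointly over parameters and policies. Planning in known environments can replace this step. A *planning call* takes at most $d+1$ parameters $\theta^i$ and real weights $\mu_i$. It returns a policy maximizing $\sum_i\mu_if_{\theta^i}(\pi)$, together with the values $f_{\theta^i}(\pi)$. This is planning in a known environment in which a hidden uniform index $i$ selects the parameter and multiplies the utility by $\mu_i$.

**Theorem 4.** *In the setting of Theorem 2, regret $(1+C)\,\tilde O\big(d^{3/2}\sqrt{A(\Upsilon_T+1)T}\big)$ is attainable with at most $2(d+1)$ planning calls per round. The remaining computation consists of linear algebra and convex optimization over $\Theta$.*

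*Proof.* See Appendix C.4. ∎

Finally, we turn to lower bounds. They hold for simultaneous observations, $A=4$, and known costs with $C\le1/2$.

**Theorem 5.** *Let $k\ge1$ be an integer.*

*(i) There is a model satisfying (A1) and (A2), with $d=k$ and $L=1$, in which every agent has expected regret at least $d\sqrt{(\Upsilon+1)T}/46$ on some sequence with at most $\Upsilon$ changes, provided $T\ge(\Upsilon+1)d^6$. Its instances also belong to a $1$-auditable network with $13k$ entries.*

*(ii) There are stationary instances of a $1$-auditable network with $O(k)$ entries, and a known collection $\mathcal T$ of observation sets, with the following properties. In every instance, each set outside $\mathcal T$ is suboptimal by at least $1/(8k)$. Yet, if $n\ge k$ and $T\le2^{k-2}$, an agent that leaves $\mathcal T$ at most $n$ times in expectation on every instance has expected regret at least $T/(64n)$ on some instance.*

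*(iii) If $k+1$ of the features in (ii) cannot be bought, every agent has expected regret at least $T^{2/3}/(16k^{1/3})$ on some instance, for $k^2\le T\le2^{k-2}$. The resulting instances lie in a model with $d=k+1$ that satisfies (A2) with $L=k$, and whose likelihood is a polynomial in $\theta$.*

*Proof.* See Appendix C.5. ∎

By part (i), Theorem 2 is optimal up to logarithms for bounded $A$ and $C$, and so is Theorem 3 for $\lambda=1$. By part (ii), the term $T/n$ is necessary: regret $\mathrm{poly}(d)\sqrt T$ requires $\sqrt T/\mathrm{poly}(d)$ rounds that the agent knows to be suboptimal. By part (iii), smoothness and low dimension cannot replace (A1). Without it, no bound $\mathrm{poly}(d)\,T^\alpha$ with $\alpha<2/3$ is possible.

**Remark.** Restricting only the rewards cannot give a polynomial bound. Let the first $D-1$ features be free uniform bits. Let the last feature cost $1/2$ and be a fixed, uniformly chosen Boolean function of the others. Let the reward be the known function $\mathbf 1\{a=\phi[D]\}$. The optimal gain is $1$, and the agent loses at least $1/2$ on average whenever the free bits take a new value. Hence the average regret is at least $T/4$ for $T\le2^{D-2}$.

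## V. Applications

**Graphical Models.** Let $p_\theta(\phi)\propto\exp\langle\vartheta,\tau(\phi)\rangle$, with $\tau(\phi)\in[-1,1]^{d_1}$ and $\vartheta\in[-B,B]^{d_1}$. Let the mean reward be $\langle w,\varphi(a,\phi)\rangle$ or its logistic transform, with $\varphi(a,\phi)\in[-1,1]^{d_2}$ and $w\in[-B,B]^{d_2}$. In the linear case, restrict $w$ to the convex set on which all means lie in $[0,1]$. Let the mean costs be unknown.

Each factor of (1) is log-concave, and $d=d_1+d_2+D$. After rescaling to the unit cube, a move of size $\eta$ multiplies $p_\theta$ by at most $e^{4Bd_1\eta}$ and changes each mean reward by at most $2Bd_2\eta$. It changes $\kappa_\theta(i)$ by at most $\eta$ for $i\ge1$, and $\kappa_\theta(0)$ by at most $D\eta$. Thus (A2) holds with $L=4B(d_1+d_2)+2D$.

For example, take an Ising model on an unknown graph, a bounded number of actions, and a linear or logistic reward for each action. Theorem 2 gives
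$$\mathcal R_T\le(1+C)\,\tilde O\big(D^2\sqrt{(\Upsilon_T+1)T}\big).$$
The interaction strength $B$ enters only through logarithms. For a Bayesian network with a known graph, bounded in-degree and bounded state sets, we use the table entries as parameters. Then $D^2$ improves to $D$, and zero probabilities are allowed.

**Hard Observation Budgets.** Suppose, as in [2], that costs are known and that at most $M$ features may be observed per round. Let the features have at most $X$ states each and form a Bayesian network with a known graph of in-degree at most $k<M$. Let the mean reward depend on the action and on $k$ specified features.

The features and the bit $y$ form a controlled network with $d\le(DX+2A)X^k$. An audit chooses uniformly among $D+A$ options: observe one feature with its parents, or observe the parents of the reward and play one given action. Thus $\lambda=1/(D+A)\ge1/d$, and Theorem 3 gives regret $(1+C)\,\tilde O(d^{5/4}\sqrt{(\Upsilon_T+1)T})$. This bound does not grow with $M$, whereas the bound of [2] is exponential in $M$.

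**POMDPs with Costly States.** Consider episodes of length $H$, with $S$ states, $O$ observations and $A$ actions. Each reward is a known function of the observation and the action, with values in $[0,1]$. At any step, the agent may pay $c$ to see the state.

The states and observations form a controlled network with $d\le HS(SA+O)$. To audit $\pi$, the agent buys every state and acts as $\pi$ would, so $\lambda=1$. Against the best history-dependent policy for buying and acting, Theorem 3 gives regret
$$\tilde O\Big((1+c)H^2S(SA+O)\sqrt{(\Upsilon_T+1)T}\Big)$$
over $T$ episodes. No condition on the transitions or emissions is needed.

The last statement of Theorem 3 also applies to a stationary POMDP whose states are shown in hindsight in the first $n$ episodes only. Taking $n=\min\{T,\lceil\sqrt{dT}\rceil\}$ gives regret $\tilde O(Hd\sqrt T)$ against the optimal POMDP policy. Reference [9] has a better dependence on $d$, but needs the states in all $T$ episodes.

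## VI. Conclusion

We showed that learning what to observe has the regret of a linear bandit whenever the fully observed log-likelihood is concave and the number of actions and the total cost are bounded. Order $\sqrt T$ audits suffice, and in general this order is necessary. The result covers adaptive observation policies, an unknown number of changes, and control under partial observability.

Our guarantees assume that the model is correctly specified. We do not claim polynomial running time, since planning or evaluating the likelihood can be hard even in a known model. We also do not know whether the term $d^{3/4}\sqrt A$ is optimal when $A$ exceeds $\sqrt d$.

## VII. Appendix

### A. Notations

In a stationary environment, $\theta^*$ is the true parameter, $f=f_{\theta^*}$, and $f^*=\max_\pi f(\pi)$. Except in C.5, regret is measured in normalized gain. We write $\|x\|_\Lambda^2=x^\top\Lambda x$. We use the standard facts that $h$ is a metric, $\mathrm{TV}\le\sqrt2h$ and $h^2\le\mathrm{KL}$. Since $Q\le2P+2(\sqrt Q-\sqrt P)^2$, every function $U$ with values in $[0,1]$ satisfies
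$$\mathbb E_QU\le2\mathbb E_PU+4h^2(P,Q).\tag{7}$$

### B. Auxiliary Results

**Lemma 1** ([20, Lemma 11 and Theorem 1]). *Let $X_1,\dots,X_T\in[-2,2]^p$ be predictable, and let $\Lambda_t=I+\sum_{s<t}X_sX_s^\top$. Then*
$$\sum_t\min\{1,\|X_t\|^2_{\Lambda_t^{-1}}\}\le2p\log(1+4T).$$
*If $\xi_t\in[-1,1]$ are martingale differences, then with probability at least $1-\delta$, for all $t$,*
$$\Big\|\sum_{s<t}\xi_sX_s\Big\|^2_{\Lambda_t^{-1}}\le p\log(1+4T)+2\log(1/\delta).$$

**Lemma 2** ([19, Theorem 2]). *Let $\Gamma\ge1$ and $\delta=1/\mathrm{poly}(T)$. Suppose an algorithm outputs $\tilde f_t\in[0,1]$ before each round. Suppose that, for each $t\le T$, if no change occurs during its first $t$ rounds, then with probability at least $1-\delta/T$,*
$$\tilde f_t\ge f^*\quad\text{and}\quad\sum_{s\le t}(\tilde f_s-G_s)\le\Gamma\sqrt t.$$
*Then MASTER, run on this algorithm without knowing $\Upsilon_T$, ensures with probability at least $1-\delta$ that*
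$$\sum_{t\le T}\big(\max_\pi f_{\theta_t}(\pi)-G_t\big)=\tilde O\big(\Gamma\sqrt{(\Upsilon_T+1)T}\big).$$

This is the cited theorem with the non-stationarity measure $\mathbf 1\{\theta_{t+1}\ne\theta_t\}$. Once a change has occurred, Assumption 1 of [19] holds trivially, because all quantities lie in $[0,1]$.

The next two lemmas are variants of known inequalities; see [21], [16] and [22], [23], respectively. We prove the forms that we need.

**Lemma 3.** *Let $o_s$ have conditional law $Q^s_{\theta^*}$ given the past, where each family $(Q_\theta^s)_{\theta\in\Theta}$ is predictable and satisfies (A2). Put $\mathcal L_t(\theta)=\sum_{s\le t}\log Q_\theta^s(o_s)$. With probability at least $1-\delta$, the following holds for all $t\le T$ and all compact $\mathcal B\subseteq\Theta$ containing $\theta^*$. The set $\{\theta\in\mathcal B:\mathcal L_t(\theta)\ge\max_{\mathcal B}\mathcal L_t-2\beta\}$ contains $\theta^*$, and each of its members satisfies $\sum_{s\le t}h^2(Q_\theta^s,Q_{\theta^*}^s)\le2\beta$.*

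*Proof.* Partition $\Theta$ into at most $\lceil2LT^2\rceil^d$ cells of sup-norm diameter at most $\eta=1/(2LT^2)$. Fix a cell, and let $\bar Q^s$ be the pointwise supremum of $Q_\theta^s$ over it. By (A2), its mass is at most $1+T^{-2}$. Put $m_s=\sum_o\sqrt{\bar Q^s(o)Q^s_{\theta^*}(o)}$. For $\theta$ in the cell, Cauchy–Schwarz gives
$$m_s\le\sum_o\sqrt{Q_\theta^sQ_{\theta^*}^s}+\sum_o\sqrt{(\bar Q^s-Q_\theta^s)Q_{\theta^*}^s}\le1-h^2(Q_\theta^s,Q_{\theta^*}^s)+\frac1T.$$
Since $xe^{1-x}\le1$, the product $\prod_{s\le t}e^{1-m_s}\sqrt{\bar Q^s(o_s)/Q^s_{\theta^*}(o_s)}$ is a nonnegative supermartingale. Apply Ville's inequality and a union bound over the cells. With probability at least $1-\delta$, for all $t\le T$ and $\theta\in\Theta$,
$$\sum_{s\le t}h^2(Q_\theta^s,Q_{\theta^*}^s)\le\beta+\tfrac12\big(\mathcal L_t(\theta^*)-\mathcal L_t(\theta)\big).$$
The left side is nonnegative, so $\theta^*$ belongs to the stated set. For members of that set, the right side is at most $2\beta$. ∎

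**Lemma 4.** *Let $P$ and $Q$ be laws of $(z_1,\dots,z_m)$ given by kernels $P_j$ and $Q_j$. Put $h_j^2=h^2(P_j(\cdot|z_{<j}),Q_j(\cdot|z_{<j}))$ and $V=\mathbb E_P\min\{1,\sum_jh_j^2\}$. Then $h^2(P,Q)\le12V$.*

*Proof.* Work under $P$, and let $M_j=\prod_{i\le j}\sqrt{Q_i(z_i|z_{<i})/P_i(z_i|z_{<i})}$. Then $\mathbb E[M_j|z_{<j}]=M_{j-1}(1-h_j^2)$, and $M_j^2$ is a supermartingale. Let $\tau$ be the first $j\ge0$ such that $j=m$, or $M_j>2$, or $\sum_{i\le j+1}h_i^2>1$. This is a stopping time, because $h_{j+1}$ depends only on $z_{\le j}$. We have
$$x:=1-\mathbb EM_\tau=\mathbb E\sum_{j\le\tau}M_{j-1}h_j^2\le2V,\qquad\mathbb E(M_\tau-1)^2\le2x.$$
On $\{\tau<m\}$, we have $M_\tau\le2(M_\tau-1)^2+2\cdot\mathbf 1\{\sum_jh_j^2>1\}$. Indeed, the first term suffices if $M_\tau>2$, and the second suffices otherwise. Therefore
$$1-h^2(P,Q)=\mathbb EM_m\ge\mathbb E[M_\tau\mathbf 1\{\tau=m\}]\ge1-x-4x-2V\ge1-12V.\qquad∎$$

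### C. Main Results

The following two lemmas use only (2), (A1) and (A2). They therefore apply to controlled networks as well.

**Lemma 5 (Linearization).** *Let $\mathcal K\subseteq\Theta$ be nonempty and convex, with $\operatorname{diam}(\mathcal K)\le\varepsilon$. Put $\gamma=2\varepsilon\lceil\log_2(d+2)\rceil$. For every $\pi\in\Pi$, there is an affine function $F^\pi$ such that $|f_\theta(\pi)-F^\pi(\theta)|\le\gamma$ for all $\theta\in\mathcal K$.*

*Proof.* Fix $\pi$ and drop it from the notation. Let $\theta,\theta'\in\mathcal K$ and $0<s<1$. The law $P_{s\theta+(1-s)\theta'}$ dominates $P_\theta^sP_{\theta'}^{1-s}$ by (A1). The mixture $sP_\theta+(1-s)P_{\theta'}$ dominates the same function by the inequality of arithmetic and geometric means. In both cases, the excess is a nonnegative measure of mass
$$\chi(s)=1-\sum_zP_\theta(z)^sP_{\theta'}(z)^{1-s}.$$
The function $\chi$ is concave and nonnegative on $(0,1)$. Hence $\chi(s)\le\chi(s)+\chi(1-s)\le2\chi(1/2)\le2\varepsilon$. The integral of $g$ against each excess lies in $[0,\chi(s)]$, so
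$$\big|f_{s\theta+(1-s)\theta'}-sf_\theta-(1-s)f_{\theta'}\big|\le2\varepsilon.\tag{8}$$

Split a convex combination of at most $2^k$ points into two groups of at most $2^{k-1}$ points. Induction with (8) shows that $f$ at the combination differs from the combination of its values by at most $2k\varepsilon$.

Let $\mathcal H\subset\mathbb R^{d+1}$ be the convex hull of the graph of $\theta\mapsto f_\theta$ over $\mathcal K$. By Carathéodory's theorem, each $(\theta,v)\in\mathcal H$ is a convex combination of at most $d+2$ points of the graph. Thus $|v-f_\theta|\le\gamma$. Consider the convex sets
$$\mathcal H^+=\mathcal H+\{0\}\times[\gamma,\infty),\qquad\mathcal H^-=\mathcal H+\{0\}\times(-\infty,-\gamma).$$
The first lies on or above the graph, and the second lies strictly below it. They are therefore disjoint, and a hyperplane in $\operatorname{aff}(\mathcal K)\times\mathbb R$ separates them. This hyperplane is not vertical, since both sets project onto $\mathcal K$, which spans $\operatorname{aff}(\mathcal K)$. So it is the graph of an affine function $F$, and $f_\theta-\gamma\le F(\theta)\le f_\theta+\gamma$ on $\mathcal K$. ∎

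**Lemma 6.** *Suppose step 3 of Algorithm 1 starts from a compact convex set $\mathcal K\ni\theta^*$ with $\operatorname{diam}(\mathcal K)\le\varepsilon$. With probability at least $1-\delta$, its regret is at most*
$$2\gamma N+\big(3\sqrt\beta+2\gamma\sqrt N\big)\sqrt{2dN\log(1+4T)}=\tilde O\big(d\sqrt N+\varepsilon\sqrt d\,N\big).$$

*Proof.* We may assume that $2\gamma\le1$ and $\mathcal K\ne\{\theta^*\}$, since the claim is otherwise trivial.

The families $\mathrm{Ber}(f_\theta(\pi))$ inherit (A2), because $f_\theta(\pi)$ and $1-f_\theta(\pi)$ are the integrals of $g^\pi$ and $1-g^\pi$. Apply Lemma 3 to the bits $Y_t$, and use $\mathrm{TV}^2\le2h^2$. With probability at least $1-\delta$, for all $t$,
$$\theta^*\in\mathcal K_t,\qquad\sum_{n<s<t}\big(f_{\tilde\theta_t}(\pi_s)-f(\pi_s)\big)^2\le4\beta.\tag{9}$$

Let $p\le d$ be the dimension of the span of $\mathcal K-\theta^*$. Choose $v_1,\dots,v_p\in\mathcal K-\theta^*$ spanning a parallelepiped of maximal volume. By Cramer's rule, $\tilde\theta_t-\theta^*=\sum_iw_t[i]v_i$ with $w_t\in[-1,1]^p$. Define
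$$X_s[i]=F^{\pi_s}(\theta^*+v_i)-F^{\pi_s}(\theta^*)\in[-2,2].$$
By Lemma 5, for all $s,t>n$,
$$\big|f_{\tilde\theta_t}(\pi_s)-f(\pi_s)-\langle X_s,w_t\rangle\big|\le2\gamma.\tag{10}$$
Let $\Lambda_t=I+\sum_{n<s<t}X_sX_s^\top$. From (9), (10) and $\beta\ge d$,
$$\|w_t\|_{\Lambda_t}\le\sqrt d+2\sqrt\beta+2\gamma\sqrt N\le b:=3\sqrt\beta+2\gamma\sqrt N.$$
Optimism gives $f^*\le f_{\tilde\theta_t}(\pi_t)$. Since $b\ge1$ and the regret of a round is at most $1$,
$$f^*-f(\pi_t)\le2\gamma+b\min\{1,\|X_t\|_{\Lambda_t^{-1}}\}.$$
Sum over $t$, and apply Cauchy–Schwarz and Lemma 1. ∎

#### C.1. Proof of Theorem 1

The family $q_\theta$ satisfies (A2). By Lemma 3, with probability at least $1-\delta$, the set (3) contains $\theta^*$, and $h^2(q_\theta,q_{\theta^*})\le2\beta/n$ on it.

By (1), $P_\theta^\pi(\phi,y,j)=P_\theta^{\pi_a}(\phi,y,j)$ for $a=a^\pi(\phi)$. Writing $h^2$ as $\frac12\sum_z(\sqrt P-\sqrt Q)^2$, we obtain for all $\pi$ and all $\theta,\theta'\in\mathcal K$
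$$h^2(P_\theta^\pi,P_{\theta'}^\pi)\le\sum_ah^2(P_\theta^{\pi_a},P_{\theta'}^{\pi_a})=A\,h^2(q_\theta,q_{\theta'})\le\frac{8A\beta}n.\tag{11}$$
The audits contribute at most $n$ to the regret. Lemma 6 with $\varepsilon=8A\beta/n$ bounds the rest. Multiplying by $1+C$ gives (5). The second claim follows by substitution; when $n=T$, the bound $n$ alone suffices. The same argument applies to every run length $N\le T$. ∎

#### C.2. Proof of Theorem 2

Run Algorithm 1 afresh for $N=1,2,4,\dots$, with $n=\min\{N,\lceil d^{3/4}\sqrt{AN}\rceil\}$ and confidence parameter $1/(8T^3)$. Consider a stationary environment. Every run started by time $t$ has length at most $t$. Sum the bound of Theorem 1 over these runs, and apply Azuma's inequality to $f(\pi_s)-G_s$. This gives a known $\Gamma_0=\tilde O(d+d^{3/4}\sqrt A)$, with $\Gamma_0\ge1$, such that with probability at least $1-1/(2T^2)$,
$$\Big|\sum_{s\le t}(f^*-G_s)\Big|\le\Gamma_0\sqrt t\qquad\text{for all }t\le T.$$
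Define
$$\tilde f_1=1,\qquad\tilde f_{t+1}=\min\Big\{1,\ \frac1t\sum_{s\le t}G_s+\frac{\Gamma_0}{\sqrt t}\Big\}.$$
On this event, $f^*\le\tilde f_{t+1}\le f^*+2\Gamma_0/\sqrt t$. Hence
$$\sum_{s\le t}(\tilde f_s-G_s)\le1+4\Gamma_0\sqrt t+\Gamma_0\sqrt t\le6\Gamma_0\sqrt t.$$
Lemma 2 applies with $\Gamma=6\Gamma_0$ and $\delta=1/(2T)$. One more use of Azuma's inequality replaces $G_t$ by $f_{\theta_t}(\pi_t)$, at a cost of $O(\sqrt{T\log T})$ and with failure probability $1/(2T)$. This proves (6). ∎

#### C.3. Proof of Theorem 3

We replace steps 1 and 2 of Algorithm 1. Put $\iota=\log(2d(T+1)^2/\delta)$. Before audit $s$, let $N_s(u)$ be the number of recorded draws from row $u$. Let $\hat\theta_{s,u}$ be their empirical distribution, taken to be uniform if there are none. Define
$$b_s(u)=\min\Big\{1,\frac{|u|\iota}{N_s(u)}\Big\},\qquad\mathcal B_s=\{\theta\in\Theta:h^2(\hat\theta_{s,u},\theta_u)\le b_s(u)\text{ for all }u\},$$
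with $b_s(u)=1$ when $N_s(u)=0$. The set $\mathcal B_s$ is compact and convex. Let
$$U_s=\min\Big\{1,\sum_jb_s(u_j)\Big\},\qquad V_s=\max_{\pi\in\Pi}\mathbb E_{\hat\theta_s}^\pi U_s.$$
The agent audits a maximizing policy $\bar\pi_s$ and records the draws at the selected nodes $J_s$. After $n$ audits, it takes $\mathcal K=\mathcal B_s$ for an index $s\le n$ that minimizes $V_s$.

*Coverage.* The decision to record a draw precedes that draw. Hence the successive recorded draws from row $u$ are independent with law $\theta_u^*$. By the method of types [24, Theorem 11.2.1], their empirical distribution after $i$ draws satisfies
$$\mathbb P\big[i\,\mathrm{KL}(\hat\theta_u\|\theta_u^*)>x\big]\le(i+1)^{|u|}e^{-x}.$$
Take $x=|u|\iota$ and a union bound over all rows and all $i\le T$. With probability at least $1-\delta/2$, we have $\theta^*\in\mathcal B_s$ for all $s$. Assume this event.

*Diameter.* Lemma 4 with $P=P_{\hat\theta_s}^\pi$, followed by the triangle inequality, gives $\operatorname{diam}(\mathcal B_s)\le48V_s$. Next, apply (7), and then Lemma 4 with $P=P_{\theta^*}^{\bar\pi_s}$:
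$$V_s\le2\mathbb E_{\theta^*}^{\bar\pi_s}U_s+4h^2\big(P_{\theta^*}^{\bar\pi_s},P_{\hat\theta_s}^{\bar\pi_s}\big)\le50\,\mathbb E_{\theta^*}^{\bar\pi_s}U_s.$$
Let $Z_s=\sum_{j\in J_s}b_s(u_j)\in[0,m]$, evaluated on audit $s$, and let $\bar Z_s$ be its conditional mean given the past. Auditability gives $\mathbb E_{\theta^*}^{\bar\pi_s}U_s\le\bar Z_s/\lambda$.

Each row is recorded at most once per audit, so
$$\sum_sZ_s\le\sum_u\big(1+|u|\iota(1+\log T)\big)\le2d\iota^2.$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_s(\bar Z_s/2-Z_s)/m\big)$ is a supermartingale. As $m\le d$, with probability at least $1-\delta/2$,
$$\sum_s\bar Z_s\le2\sum_sZ_s+2m\log(2/\delta)\le6d\iota^2.$$
Consequently, with probability at least $1-\delta$, we have $\theta^*\in\mathcal K$ and
$$\operatorname{diam}(\mathcal K)\le\frac{48}n\sum_sV_s\le\frac{14400\,d\iota^2}{\lambda n}.$$
Up to logarithms, this is (11) with $1/\lambda$ in place of $A$. Lemma 6 gives the stationary bound, and the argument of C.2 gives the non-stationary one. ∎

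#### C.4. Proof of Theorem 4

Keep steps 1 and 2 of Algorithm 1, and assume the event leading to (11). Let $\gamma$ be as in Lemma 5, with the known value $\varepsilon=8A\beta/n$.

Compute a $2$-approximate barycentric spanner of $\{1\}\times\mathcal K$. This takes polynomially many linear optimizations over $\mathcal K$ [25]. It yields $p\le d+1$ points $\theta^1,\dots,\theta^p\in\mathcal K$ such that
$$\theta^*=\sum_i\mu_i\theta^i,\qquad\sum_i\mu_i=1,\qquad|\mu_i|\le2$$
for some unknown $\mu$. Put $X_\pi=(f_{\theta^i}(\pi))_{i\le p}$. Affine functions preserve affine combinations, so Lemma 5 gives
$$|f(\pi)-\langle\mu,X_\pi\rangle|\le\gamma':=(2p+1)\gamma\qquad\text{for all }\pi.$$

Let $\Lambda_t=I+\sum_{n<s<t}X_{\pi_s}X_{\pi_s}^\top$ and $\hat\mu_t=\Lambda_t^{-1}\sum_{n<s<t}G_sX_{\pi_s}$. For any numbers $e_s$, we have $\|\sum_{n<s<t}e_sX_{\pi_s}\|^2_{\Lambda_t^{-1}}\le\sum_se_s^2$. Use this for the approximation errors, and Lemma 1 for the noise. With probability at least $1-\delta$, for all $t$,
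$$\|\hat\mu_t-\mu\|_{\Lambda_t}\le b:=2\sqrt p+\sqrt{p\log(1+4T)+2\log(1/\delta)}+\gamma'\sqrt N.$$

Following [26], the agent plays a maximizer of
$$\mathrm{UCB}_t(\pi)=\langle\hat\mu_t,X_\pi\rangle+b\sqrt p\,\|\Lambda_t^{-1/2}X_\pi\|_\infty.$$
This index is the maximum of $2p$ linear functions of $X_\pi$, so $2p$ planning calls suffice. Moreover,
$$\langle\mu,X_\pi\rangle\le\mathrm{UCB}_t(\pi)\le\langle\mu,X_\pi\rangle+2b\sqrt p\,\|X_\pi\|_{\Lambda_t^{-1}}.$$
The regret of round $t$ is therefore at most $2\gamma'+2b\sqrt p\min\{1,\|X_{\pi_t}\|_{\Lambda_t^{-1}}\}$. By Lemma 1, the run has regret $\tilde O(n+d^{3/2}\sqrt N+Ad^3N/n)$.

Choose $n=\min\{N,\lceil d^{3/2}\sqrt{AN}\rceil\}$ and repeat C.2. MASTER advances only one copy of its base algorithm in each round, so the number of calls per round is unchanged. ∎

#### C.5. Proof of Theorem 5

*Common construction.* There are $2k$ basic features $(i,b)$, with $1\le i\le k$ and $b\in\{\pm1\}$. Feature $(i,b)$ has state $(\sigma_i,x_{i,b})\in\{\pm1\}^2$. The signs $\sigma_i$ are uniform and independent of each other and of all variables defined below. Every feature costs $1/(8k)$. An action is a pair $(a_1,a_2)\in\{\pm1\}^2$. The reward is Bernoulli with mean
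$$\frac12+\frac{a_1}4\prod_i\sigma_i+\frac{a_2}8W,$$
where $|W|\le1$ and $\mathbb E|W|=\epsilon$. All means lie in $[1/8,7/8]$. For two such means, $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le10(p-q)^2$.

Let $\mathcal T$ consist of the *transversals* $\{(i,b_i):i\le k\}$, indexed by $b\in\{\pm1\}^k$. In each instance below, some transversal attains gain $5/8+\epsilon/8$. A set that misses a pair has gain at most $1/2+\epsilon/8$. A set that strictly contains a transversal has gain at most $5/8+\epsilon/8-1/(8k)$. So every set outside $\mathcal T$ loses at least $1/(8k)$. If $M$ counts the rounds outside $\mathcal T$ and $R$ is the expected regret, then
$$\mathbb EM\le8kR.\tag{12}$$

*Part (i).* In each round, draw a uniform index $J\in\{1,\dots,k\}$ and independent uniform signs $v_1,\dots,v_k$. Set $x_{i,b}=v_i$ for $i\ne J$, and $x_{J,b}=bv_J$. For $\theta\in[0,1]^k$, let $W=(2\theta_J-1)\prod_iv_i$.

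The state vector determines $J$ and $v$, its law is known, and the mean reward is affine in $\theta$. Thus (A1) holds, and (A2) holds with $L=1$. As a network, take the nodes $J$, the pairs $(\sigma_i,v_i)$, and the reward with row $(J,a_1\prod_i\sigma_i,a_2\prod_iv_i)$. It has $k+4k+8k=13k$ entries, and observing everything reveals all nodes.

Consider $N\ge k^6$ rounds. Put $\epsilon=k/(2\sqrt N)\le1/(2k)$, and let $2\theta-1=\epsilon\omega$ with $\omega\in\{\pm1\}^k$.

Under transversal $b$, the observations $\psi$ are independent of $J$, and $\prod_ix_{i,b_i}=b_J\prod_iv_i$. Hence
$$\mathbb E[W\mid\psi]=\frac\epsilon k\langle\omega,b\rangle\prod_ix_{i,b_i},$$
and $b=\omega$ attains gain $5/8+\epsilon/8$. In a round with transversal $b$, define $\hat\omega_t=a_2\big(\prod_ix_{i,b_i}\big)b$. In other rounds, define $\hat\omega_t=(1,\dots,1)$; these rounds lose at least $1/(8k)\ge\epsilon/4$. Therefore
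$$R(\omega)\ge\frac\epsilon{4k}\sum_{t\le N}\sum_{j\le k}\mathbb P_\omega[\hat\omega_{t,j}\ne\omega_j].\tag{13}$$

Flipping $\omega_j$ leaves the feature law unchanged, and changes the conditional mean reward by at most $(\epsilon/4)\mathbb P[J=j\mid\psi]$. The expected divergence of one round is thus at most $\epsilon^2/k^2$ for a transversal, and at most $\epsilon^2/k$ for any set. By the chain rule and (12), the divergence between the two transcript laws is at most
$$N\epsilon^2/k^2+8\epsilon^2R(\omega)=1/4+8\epsilon^2R(\omega).$$

Suppose that the average of $R(\omega)$ over uniform $\omega$ is below $\epsilon N/16$. Then the average divergence is at most $1/4+\epsilon^3N/2\le1/2$. By Pinsker's and Jensen's inequalities, the average total variation is at most $1/2$. Each probability in (13) then has average at least $1/4$. So the average regret is at least $\epsilon N/16$, a contradiction.

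The average regret is therefore at least $\epsilon N/16=k\sqrt N/32$. Now use $\Upsilon+1$ blocks of length $N=\lfloor T/(\Upsilon+1)\rfloor$, with an independent $\omega$ in each, and append the leftover rounds to the last block. Earlier blocks act only as private randomness for the agent. Since $N\ge T/(2(\Upsilon+1))$, the total is at least $k\sqrt{(\Upsilon+1)T}/46$.

*Construction for parts (ii) and (iii).* We use a combination lock, in the spirit of [11]. Let all $x_{i,b}$ be independent uniform signs. For $\epsilon\in[0,1]$ and $\omega\in\{\pm1\}^k$, add the $k+1$ features
$$w_0\sim\mathrm{Ber}(\epsilon),\qquad w_i=w_{i-1}x_{i,\omega_i}\quad(1\le i\le k),$$
with $w_0$ independent of the signs, and set $W=w_k$.

Take as nodes the triples $(\sigma_i,x_{i,+},x_{i,-})$, the variables $w_i$, and the reward. For $i\ge1$, node $w_i$ has row $(w_{i-1},x_{i,+},x_{i,-})$. The reward has row $(a_1\prod_i\sigma_i,a_2w_k)$. All instances thus belong to one $1$-auditable network with $O(k)$ entries.

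Transversal $\omega$ attains gain $5/8+\epsilon/8$. Every other transversal misses some $x_{i,\omega_i}$, so its feedback has the same law as in the null instance $\epsilon=0$. If $\epsilon\le1/k$, every round that does not use transversal $\omega$ therefore loses at least $\epsilon/8$.

Let $E_\omega$ be the event that transversal $\omega$ is ever used, and let $\mathbb P_0$ be the transcript law in the null instance. The average of $\mathbb P_0[E_\omega]$ over $\omega$ is at most $T2^{-k}\le1/4$. Fix $\omega$ with $\mathbb P_0[E_\omega]\le1/4$.

Let $\mathbb P'$ be the transcript law in instance $(\epsilon,\omega)$, modified so that transversal $\omega$ receives null feedback. The modification does not change the probability of $E_\omega$. Under $\mathbb P'$ and $\mathbb P_0$, the feedback differs only in rounds outside $\mathcal T$. If $\mathrm{TV}(\mathbb P_0,\mathbb P')\le1/4$, then $E_\omega$ has probability at most $1/2$ in instance $(\epsilon,\omega)$. Hence, for $\epsilon\le1/k$,
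$$\mathrm{TV}(\mathbb P_0,\mathbb P')\le\tfrac14\quad\Longrightarrow\quad R(\epsilon,\omega)\ge\epsilon T/16.\tag{14}$$

*Part (ii).* Take $\epsilon=1/(4n)$. The two transcripts can be coupled to agree until some round outside $\mathcal T$ has $w_0=1$. Thus $\mathrm{TV}(\mathbb P_0,\mathbb P')\le\epsilon\,\mathbb E_0M\le1/4$, and (14) gives regret at least $T/(64n)$.

*Part (iii).* Suppose that $w_0,\dots,w_k$ cannot be bought. Given the basic features, $W$ has mean
$$\epsilon\prod_i\big(\theta_ix_{i,+}+(1-\theta_i)x_{i,-}\big),\qquad\theta_i=\frac{1+\omega_i}2.$$
This extends to a polynomial in $(\epsilon,\theta)\in[0,1]^{k+1}$ that is bounded by $1$ and is $(2k+1)$-Lipschitz in the sup norm. So (A2) holds with $L=k$.

Take $\epsilon=(kT)^{-1/3}$, which is at most $1/k$ because $T\ge k^2$. If the regret in the null instance is at least $\epsilon T/16$, we are done. Otherwise, (12) gives $\mathbb E_0M\le k\epsilon T/2$. The feature laws under $\mathbb P_0$ and $\mathbb P'$ agree, and the conditional mean rewards differ by at most $\epsilon/8$. Therefore
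$$\mathrm{KL}(\mathbb P_0\|\mathbb P')\le\frac{\epsilon^2}6\,\mathbb E_0M\le\frac1{12}.$$
Pinsker's inequality gives $\mathrm{TV}(\mathbb P_0,\mathbb P')<1/4$. By (14), the regret is at least $\epsilon T/16=T^{2/3}/(16k^{1/3})$. ∎

## References

[1] S. Ghoorchian, E. Kortukov, and S. Maghsudi, "Online learning with costly features in non-stationary environments," arXiv:2307.09388, 2023.

[2] O. Atan and M. van der Schaar, "Data-driven online decision making with costly information acquisition," arXiv:1602.03600, 2016.

[3] A. Odeh, T.-H. Huang, and H. El Gamal, "AFA-BANDIT: Provably near-optimal online multi-feature classification under budget constraints," arXiv:2610.07615, 2026.

[4] N. Zolghadr, G. Bartók, R. Greiner, A. György, and C. Szepesvári, "Online learning with costly features and labels," NeurIPS, 2013.

[5] Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori, "Prediction with limited advice and multiarmed bandits with paid observations," ICML, 2014.

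[6] N. Merlis, K. Jang, and N. Cesa-Bianchi, "Online linear regression with paid stochastic features," arXiv:2511.08073, 2025.

[7] H. A. Nam, S. Fleming, and E. Brunskill, "Reinforcement learning with state observation costs in action-contingent noiselessly observable Markov decision processes," NeurIPS, 2021.

[8] A. Ryabchenko and W. Mou, "Reinforcement learning with action-triggered observations," arXiv:2510.02149, 2025.

[9] J. N. Lee, A. Agarwal, C. Dann, and T. Zhang, "Learning in POMDPs is sample-efficient with hindsight observability," ICML, 2023.

[10] M. Shi, Y. Liang, and N. Shroff, "Near-optimal partially observable reinforcement learning with partial online state information," arXiv:2306.08762.

[11] F. Chen, H. Wang, C. Xiong, S. Mei, and Y. Bai, "Lower bounds for learning in revealing POMDPs," ICML, 2023.

[12] K.-S. Jun, R. Willett, S. Wright, and R. Nowak, "Bilinear bandits with low-rank structure," ICML, 2019.

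[13] C. Liu and Y.-X. Wang, "Global optimization with parametric function approximation," ICML, 2023.

[14] D. H. Hyers and S. M. Ulam, "Approximately convex functions," Proc. Amer. Math. Soc., vol. 3, 1952.

[15] Y. Brudnyi and N. Kalton, "Polynomial approximation on convex subsets of $\mathbb R^n$," Constr. Approx., vol. 16, 2000.

[16] Q. Liu, A. Chung, C. Szepesvári, and C. Jin, "When is partially observable reinforcement learning not scary?" COLT, 2022.

[17] T. Lattimore, C. Szepesvári, and G. Weisz, "Learning with good feature representations in bandits and in RL with a generative model," ICML, 2020.

[18] A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill, "Learning near optimal policies with low inherent Bellman error," ICML, 2020.

[19] C.-Y. Wei and H. Luo, "Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach," COLT, 2021.

[20] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," NeurIPS, 2011.

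[21] W. H. Wong and X. Shen, "Probability inequalities for likelihood ratios and convergence rates of sieve MLEs," Ann. Statist., vol. 23, 1995.

[22] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," APPROX-RANDOM, 2009.

[23] D. J. Foster, Y. Han, J. Qian, and A. Rakhlin, "Online estimation via offline estimation: An information-theoretic framework," NeurIPS, 2024.

[24] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[25] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," J. Comput. Syst. Sci., vol. 74, 2008.

[26] V. Dani, T. P. Hayes, and S. M. Kakade, "Stochastic linear optimization under bandit feedback," COLT, 2008.
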